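# Rewarding Early Luck: Posterior-Mean Scoring When Teams Know More Than the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scoring A/B tests by their posterior means pays a product team, on average, exactly what its launches are worth, even if the team peeks at results. This property assumes that the team knows no more than the prior. We ask how much of it survives when the team knows something about its own feature and decides when to stop. In the low-power limit, we give an exact answer. If the launch hurdle is at least the prior mean, true value is at least $1-\frac23\rho^2$ times credited value, where $\rho^2$ is the share of impact variance the team can predict. The bound holds for every private signal, convex traffic cost, and sub-Gaussian prior, and it is sharp. A fully informed team may therefore deliver only one third of its credit, and with lower hurdles its launches can have negative value. Free data do not remove the loss: under a normal prior, the retained fraction lies between $1/2$ and $1-1/e$. For normal priors and signals, we give a remedy that works at any power: the platform decides when a test has won, and the team decides only when to give up.

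## 1 Introduction

Firms that reward teams for measured impact risk paying for sampling noise. Kessler (2026) shows that correctly calibrated posterior-mean scoring removes this reward, so that expected credit equals expected true impact. The property appears robust, because posterior means remain valid when a test is stopped in response to its own results (Deng et al., 2016).

Both arguments require the team to know no more than the prior. Yet the people who built a feature often have a view on whether it works, and they often decide when its test ends. A team that doubts its feature will cash in an early lucky result. A team that believes in its feature will wait for a higher score, and will sometimes lose the launch by waiting. Both responses shift launches toward worse features.

In this paper, we measure the resulting loss. We keep the prior exactly correct and give the team a private signal and control over stopping. One might expect little harm when power is low, since the score then barely responds to the true impact and private information barely changes behavior. But the value of such a test is equally small, and the two effects turn out to be of the same order.

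Our main result is a sharp bound in the low-power limit. For hurdles at or above the prior mean, launches are worth at least one third of their credit, and no larger constant is valid. With a constant price of traffic, the ratio of true to credited value is

$$1-2\rho^2\left(1-\frac{1}{3\bar p}\right),$$

where $\bar p$ is the launch rate. Private information thus helps when fewer than one third of tests launch and hurts when more do. Limiting launch rates, credit, and traffic costs do not depend on what the team knows, so these statistics would not reveal the loss.

Our work builds on research on incentives in experimentation. The closest papers are Kessler (2026), whose team has no private information about individual features, and Soumalias et al. (2026), whose team knows every impact. Both fix sample sizes in advance. The latter studies raw rewards, sample splitting, and a per-test charge, rather than posterior means. Chugg et al. (2026) let an informed agent stop strategically and characterize the contracts that deter ineffective treatments. Henry and Ottaviani (2019) and McClellan (2022) study sequential experimentation by an agent seeking approval, and our remedy follows their division of control between the parties.

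It is classical that stopping rules matter for Bayesian inference when they depend on the parameter (Raiffa and Schlaifer, 1961); see also de Heide and Grünwald (2021) on the role of the prior. Our contribution is to derive the stopping rule that posterior-mean rewards induce and to determine what it costs. We are not aware of an earlier value guarantee for this setting.

## 2 Model

We adapt Kessler's model of a product team and an experience owner. We take the team's portfolio as given and study one feature at a time.

### 2.1 Environment

The feature has true impact $\Delta\sim N(\mu,\sigma^2)$, and launching it costs the owner $c_X$. Its score is the posterior mean of $\Delta$ given the test data. The feature launches if its final score exceeds $c_X$, and the team is then credited with the score minus $c_X$. This is the version of posterior-mean scoring most favorable to alignment, since the team internalizes the launch cost.

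Fix a reference test with signal-to-noise ratio $\epsilon=\sigma/\tau$, where $\tau$ is its standard error. Measure traffic $u$ in multiples of that test and payoffs in units of $\epsilon\sigma$. Define the standardized impact and the feature's head start by

$$\theta=\frac{\Delta-\mu}{\sigma},\qquad x=\frac{\mu-c_X}{\epsilon\sigma}.$$

The data $X$ and the net score $x+M$ evolve as

$$X_u=\epsilon\theta u+B_u,\qquad M_u=\frac{E(\theta\mid X_{\le u})}{\epsilon}=\frac{X_u}{1+\epsilon^2u},\tag{1}$$

where $B$ is a standard Brownian motion.

Before testing, the team observes a signal $S$. The joint distribution of $(\theta,S)$ is arbitrary, and the pair is independent of $B$. We write

$$a=E(\theta\mid S),\qquad \rho^2=E(a^2)\in[0,1].$$

### 2.2 Product Team's Problem

Tests must end by a deadline $\bar u<\infty$. The team pays $C(u)$ for traffic, where $C$ is convex and continuously differentiable, with $C(0)=0$ and $C'(0)=c>0$. It solves

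$$V(x,S)=\max_{T\le\bar u}E\left((x+M_T)^+-C(T)\mid S\right).\tag{2}$$

Under *flexible stopping*, $T$ may depend on the signal and the data observed so far. Under *pre-registration*, it may depend only on the signal. Unless stated otherwise, our results hold for every measurable choice of optimal strategy.

### 2.3 Experience Owner's Payoff

Let $L=1(x+M_T>0)$ indicate a launch. The head start is public, independent of $(\theta,S,B)$, and has a continuously differentiable density $f$ with compact support. Credited and true value, both before traffic costs, are

$$\Pi_P=E\big((x+M_T)L\big),\qquad \Pi_E=E\big((x+\theta/\epsilon)L\big).\tag{3}$$

If $T$ depends only on $x$ and the data, iterated expectations gives $\Pi_P=\Pi_E$. This is the alignment in Kessler's Proposition 3, and it is our benchmark.

## 3 Theoretical Results

We give five results, all proved in the Appendix. The first is an exact identity that shows how much private information can undo.

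**Proposition 1 (What the team gains from testing, the owner loses):** Suppose that the team knows $\theta$ and that $\epsilon\le 2c/3$. Let $P(x,\theta)$ be the launch probability. Under either stopping regime, every $\theta\le c/\epsilon-1/2$ satisfies

$$\int_{\mathbb R}\big(P(x,\theta)-1(x>0)\big)\,dx=0$$

and

$$\int_{\mathbb R}\left(x+\frac\theta\epsilon\right)\big(P(x,\theta)-1(x>0)\big)\,dx=-\int_{\mathbb R}\big(V(x,\theta)-x^+\big)\,dx<0.$$

Without testing, a feature would launch exactly when $x>0$. The first identity says that, summed over hurdles, testing leaves the launch probability unchanged whatever the true impact. The second says that the owner is worse off than with no tests, by exactly the team's net gain. At low power this covers nearly all features. With $c=1/4$ and $\epsilon=0.1$, it covers every $\theta\le2$.

To locate the loss, we let $\epsilon\to0$, holding fixed $C$, $\bar u$, $f$, and the distribution of $(\theta,S)$. Consider the driftless problem

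$$v(x)=\max_{T\le\bar u}E\big((x+B_T)^+-C(T)\big),\tag{4}$$

with $T$ a stopping time or a constant according to the regime. Its solution $T^*$ is unique for almost every $x$ (Lemma 2). With $L^*=1(x+B_{T^*}>0)$, define

$$p(x)=E(L^*),\qquad W(x)=E\big((x+B_{T^*})L^*\big),\qquad A(x)=E(T^*L^*).$$

The next two results do not need a normal prior. They hold whenever $E\theta=0$, $E\theta^2=1$, and $Ee^{\eta\theta^2}<\infty$ for some $\eta>0$, with $M_u=E(\theta\mid X_{\le u})/\epsilon$.

**Proposition 2 (True value at low power):** Under either stopping regime, as $\epsilon\to0$, the launch rate converges to $\bar p=\int pf$ and the expected traffic cost converges to $\int E\big(C(T^*)\big)f$. Moreover,

$$\Pi_P\to\Pi_P^\circ=\int Wf,\qquad \Pi_E\to\Pi_E^\circ=(1-\rho^2)\int Wf+\rho^2\int\big(xpf-Af'\big).\tag{5}$$

The signal matters only through $\rho^2$, and only for true value. Setting $\rho=0$ shows that $\Pi_P^\circ$ is also the true value an uninformed team would deliver. The ratio $\Pi_E^\circ/\Pi_P^\circ$ therefore measures a real loss as well as an accounting error.

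**Proposition 3 (The one-third law):**

(a) Under flexible stopping, if $f$ is supported on $x\le0$, then for every cost function and deadline,

$$\Pi_E^\circ\ge\left(1-\tfrac23\rho^2\right)\Pi_P^\circ .$$

(b) Under flexible stopping, let $C(u)=cu$ and $h=1/(4c)$, and let $f$ be supported in $(-h,h)$. As $\bar u\to\infty$, we have $\bar p\to\int\frac{x+h}{2h}f(x)\,dx$, and in this limit

$$\Pi_P^\circ=h\bar p,\qquad \frac{\Pi_E^\circ}{\Pi_P^\circ}=1-2\rho^2\left(1-\frac1{3\bar p}\right).\tag{6}$$

Concentrating $f$ just below zero shows that the constant in (a) cannot be improved.

(c) Under pre-registration, if $f$ is supported on $x\le0$, then $\Pi_E^\circ\ge\Pi_P^\circ$.

A confident team waits longer after both bad and good news. Waiting after bad news rescues good features, while waiting after good news puts them back at risk. Part (b) shows that the two effects cancel at a launch rate of one third. Part (c) shows that, for hurdles above the prior mean, the harm requires private information and peeking together. The constant $3$ in part (a) is the dimension of the Bessel process that describes a score conditioned to stay above the hurdle.

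We next turn to the opposite extreme, in which power is unlimited.

**Proposition 4 (Free data do not restore alignment):** Suppose that the prior is normal, $\mu\le c_X$, and the team knows $\Delta$. Let stopping be flexible, with no cost and no deadline, where $T=\infty$ reveals $\Delta$. Then

$$\frac12<\frac{E\big((\Delta-c_X)L\big)}{E\big((\Delta-c_X)^+\big)}\le1-\frac1e .$$

An uninformed team would attain the denominator by waiting for the truth. An informed team launches every good feature, but also launches harmful ones after lucky runs. The loss stays below one half because the team holds out for a sizable score and often fails to reach it.

These results suggest removing only the team's discretion after good news. A *launch boundary* is a nonincreasing, right-continuous function $\beta\ge0$ with $\beta(\bar u)=0$. The platform launches the feature as soon as $x+M_u\ge\beta(u)$. The team may abandon the test before then, and we assume it does so when indifferent.

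**Proposition 5 (Delegating only the decision to give up):** Suppose that the prior is normal and that $S$ equals $\theta$ plus independent normal noise, possibly of variance zero. For every $\epsilon$ and every launch boundary, $\Pi_E\ge\Pi_P$. If $\beta$ is the boundary an uninformed team would choose, then $\Pi_E-E\big(C(T)\big)$ is at least the highest net value attainable without private information.

Under this rule, the team's knowledge can only remove weak features from the pool of launches. The owner keeps the benefits of sequential testing, and expected credit never overstates expected impact.

## 4 Numerical Application

Table 1 evaluates equation (6).

**Table 1: True value per unit of credit at low power, with a constant price of traffic**

| Launch rate $\bar p$ | $\rho^2=0.25$ | $\rho^2=0.5$ | $\rho^2=1$ |
|---|---|---|---|
| 1/4 | 1.17 | 1.33 | 1.67 |
| 1/3 | 1.00 | 1.00 | 1.00 |
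| 1/2 | 0.83 | 0.67 | 0.33 |
| 2/3 | 0.75 | 0.50 | 0.00 |
| 3/4 | 0.72 | 0.44 | −0.11 |

When the hurdle equals the prior mean, half of all tests launch. Credit per test is then $h/2$, and traffic costs $h/4$. Testing therefore destroys value on net once $\rho^2>3/4$, although the team's own accounts show a return of twice the cost.

## 5 Limitations

Our guarantees cover the low-power limit and the case of free data. We do not prove a bound that is uniform over intermediate power, and we leave open whether one third is such a bound for normal priors. Proposition 4 brackets its constant without identifying it. The low-power formulas average over a smooth, though arbitrarily narrow, distribution of hurdles.

We also hold the number and ambition of tests fixed and place the launch threshold at the break-even point. The owner draws no inference from the team's decision to stop, which would require knowing the signal structure. The second claim of Proposition 5 requires the owner to know the cost of traffic. Finally, Table 1 is a model calculation, and we have no estimate of $\rho^2$.

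## Appendix: Proof of Claims

We use the following standard fact (El Karoui, 1981). Suppose that an adapted payoff process on a compact time interval has an integrable supremum in absolute value and is continuous apart from upward jumps, at which it is right-continuous. Then the first time it equals its Snell envelope is the earliest optimal stopping time.

Lemmas 1 and 2 adapt familiar arguments. Whittle (1980) differentiates a value function in the same way, and Fudenberg et al. (2018) derive declining boundaries in a closely related problem.

**Lemma 1 (Launch probabilities are slopes):** The function $V(\cdot,S)$ is convex, with derivative $\Pr(L=1\mid x,S)$ for almost every $x$.

*Proof:* The distribution of $M$ does not depend on $x$. Using the pair $(T,L)$ that is optimal at $x$ when the head start is $x'$ gives

$$V(x',S)\ge V(x,S)+(x'-x)\Pr(L=1\mid x,S).$$

The launch probability is therefore a subgradient at every $x$. $\square$

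**Lemma 2 (The driftless problem):**

(i) Under flexible stopping, problem (4) is solved by $T^*=\inf\{u:|x+B_u|\ge b(u)\}$. Here $b$ is nonincreasing and right-continuous, $0<b(u)\le h=1/(4c)$ for $u<\bar u$, and $b(\bar u)=0$.

(ii) Under pre-registration, $T^*(x)$ is nondecreasing on $x<0$ and is unique outside a countable set.

(iii) In both regimes, for almost every $x$, any sequence of strategies whose payoffs approach $v(x)$ converges in probability to $T^*$.

*Proof:* Since $y^+=(y+|y|)/2$, the gain from continuing at net score $y$ and time $u$ is

$$U(y,u)=\sup_{T\le\bar u-u}E\Big(\tfrac12\big(|y+B_T|-|y|\big)-C(u+T)+C(u)\Big).$$

This function is continuous and even in $y$. It is nonincreasing in $|y|$ by a pathwise comparison, and nonincreasing in $u$ because $C$ is convex. It is positive at $y=0$ for $u<\bar u$, since a test of short length $t$ gains order $\sqrt t$ and costs order $t$.

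The function $y^++c\big((h-|y|)^+\big)^2$ is continuously differentiable, with second derivative at most $2c$. Itô's formula therefore gives $U(y,u)\le c\big((h-|y|)^+\big)^2$. It follows that the open set $\{U>0\}$ has the form $\{|y|<b(u)\}$, with $b$ as described. This proves (i).

Let $F_u=(x+B_u)^+-C(u)$. Write its Snell envelope $F_u+U(x+B_u,u)$ as a martingale minus a continuous nondecreasing process $K$ with $K_0=0$. Every stopping time satisfies

$$v(x)-E(F_T)=E\big(K_T+U(x+B_T,T)\big).$$

The continuous process $K+U$ is positive before $T^*$. If $T^*<\bar u$, then arbitrarily soon after $T^*$ there are intervals on which $|x+B_u|>b(T^*)\ge b(u)$. On these intervals $U=0$ and $F$ has drift $-C'<0$, so $K$ strictly increases. Thus $K+U$ is also positive after $T^*$, which gives (iii) under flexible stopping.

Under pre-registration, $\partial_xE(x+B_u)^+=\Phi(x/\sqrt u)$, where $\Phi$ and $\phi$ denote the standard normal distribution function and density. This is strictly increasing in $u$ for $x<0$ and strictly decreasing for $x>0$. Every selection of maximizers is therefore monotone on each half-line, which gives (ii). Compactness then gives (iii). $\square$

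**Lemma 3 (The one-third inequality):** Under flexible stopping, $A$ is nondecreasing on $(-\infty,0]$. On $(-b(0),0)$, it is smooth and satisfies $xp+A'\ge W/3$.

*Proof:* Start a Brownian motion $Y$ from $y$ at time $u$, with $|y|<b(u)$. Let $T$ be its exit time from this region and $H$ its first zero. Define

$$p(y,u)=\Pr(Y_T>0),\qquad W(y,u)=E(Y_T^+),\qquad A(y,u)=E\big((T-u)1(Y_T>0)\big).$$

Extend $b$ by a constant to negative times, so that time zero is interior. The functions $p$, $W$, and $A+up$ are bounded and are martingales along $Y$ until exit. Hence they are smooth and are annihilated by $\mathcal H=\partial_u+\frac12\partial_y^2$. In particular, $\mathcal HA=-p$. The function

$$J=yp+A_y-W/3$$

therefore satisfies $\mathcal HJ=p_y-p_y=0$. We must show that $J(x,0)\ge0$.

*Step 1: $A$ is nondecreasing in $y\le0$.* By symmetry after time $H$,

$$A(y,u)=\tfrac12E\big((T-u)1(H<T)\big)\qquad\text{for }y\le0 .$$

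This depends only on the reflected path $|Y|$. For $y<y'\le0$, run reflected paths from $|y|$ and $|y'|$ independently until they meet, and together afterward. Then $|Y'|\le|Y|$ throughout. On the event $H<T$, the paths have met by time $H$ and neither has exited, so $H'<T'=T$. Thus $A(y',u)\ge A(y,u)$. For $y\le-b(u)$, the test stops at once and $A=0$.

*Step 2: $J(0,u)\ge0$ for $u<\bar u$.* Take $0<y<b(u)$. Under the measure $d\tilde P=y^{-1}Y_T1(T<H)\,dP$, the process $Y$ is a three-dimensional Bessel process until $T$ (Revuz and Yor, 1999). By symmetry,

$$A(y,u)-A(-y,u)=E\big((T-u)1(T<H)\big)=y\,\tilde E\left(\frac{T-u}{Y_T}\right).\tag{7}$$

Exit points satisfy $b(T)\le|Y_T|\le b(T-)$, so a later exit occurs at a weakly lower level. Consequently, $3(T-u)-Y_T^2+y^2$ and $1/Y_T$ are comonotone under $\tilde P$. The first has mean zero, by optional stopping for the Bessel process. Their product therefore has nonnegative mean. Since $\tilde E(1/Y_T)\le1/y$, we obtain

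$$3\tilde E\left(\frac{T-u}{Y_T}\right)\ge\tilde E(Y_T)-y.\tag{8}$$

Now realize the Bessel process as the norm of a three-dimensional Brownian motion started at $(y,0,0)$. The norm dominates the absolute value of the first coordinate. It therefore exits no later than that coordinate does, and at a level no lower. Hence

$$\tilde E(Y_T)\ge E|Y_T|=W(y,u)+W(-y,u).$$

Combine this with (7) and (8), divide by $2y$, and let $y\to0$. The result is $A_y(0,u)\ge W(0,u)/3$.

*Step 3.* Start from $(x,0)$ with $-b(0)<x<0$. Before $T\wedge H$, the process $J(Y_u,u)$ is a local martingale, and Step 1 bounds it below by $-4h/3$. If $H<T$, it converges to $J(0,H)\ge0$. Otherwise $Y_T\le0$, and the continuous martingales $p(Y_u,u)$ and $W(Y_u,u)$ converge to zero as $u\uparrow T$. Step 1 then gives $\liminf J\ge0$. Fatou's lemma yields $J(x,0)\ge0$. $\square$

**Proposition 1 (What the team gains from testing, the owner loses)**

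*Proof:* Let $\bar\theta=c/\epsilon-1/2\ge1$. We first show that

$$E\big(M_T-C(T)\big)\le0\quad\text{for every }T\text{ and every }\theta\le\bar\theta.\tag{9}$$

For known $\theta$, strategies are stopping times of $B$, and $M$ increases pathwise with $\theta$. It therefore suffices to take $\theta=\bar\theta$. By (1),

$$dM=\frac{(\epsilon\bar\theta-\epsilon^2M)\,du+dB}{1+\epsilon^2u}.$$

The process $M+\epsilon M^2/(2\bar\theta)$ dominates $M$, starts at zero, and has drift

$$\frac{\epsilon(\bar\theta^2-\epsilon^2M^2)}{\bar\theta(1+\epsilon^2u)}+\frac{\epsilon}{2\bar\theta(1+\epsilon^2u)^2}\le\epsilon\bar\theta+\frac\epsilon2=c .$$

Since $C(u)\ge cu$, this proves (9).

Let $D(x)=V(x,\theta)-x^+$, which is nonnegative because $T=0$ is feasible, and let $M^*=\max_u|M_u|$. For $x<0$, we have $(x+M_T)^+\le(M^*-|x|)^+$. For $x>0$, we have $(x+M_T)^+\le x+M_T+(M^*-x)^+$. Together with (9), these give

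$$0\le D(x)\le E(M^*-|x|)^+ .$$

Thus $D$ has Gaussian tails. Also $D(0)>0$, because a short test is profitable.

By Lemma 1, $D'=P(x,\theta)-1(x>0)$ almost everywhere. The two claims are then the identities $\int D'=0$ and $\int(x+\theta/\epsilon)D'=-\int D$. $\square$

**Proposition 2 (True value at low power)**

*Proof:* Let $Q$ be the measure under which $X$ is a standard Brownian motion, and let $\|\cdot\|$ be the $L^2(Q)$ norm. Given $\theta$, the data have density $\Lambda^\theta_{\bar u}$ relative to $Q$, where $\Lambda_u^\theta=\exp(\epsilon\theta X_u-\epsilon^2\theta^2u/2)$.

*Step 1: Expansion.* Direct calculation gives $\|\Lambda_{\bar u}^\theta-1-\epsilon\theta X_{\bar u}\|^2=e^y-1-y$, where $y=\epsilon^2\theta^2\bar u$. For $\epsilon^2\bar u\le\eta/2$, it follows that

$$\|\Lambda_{\bar u}^\theta-1-\epsilon\theta X_{\bar u}\|\le\epsilon^2g(\theta),\qquad g(\theta)=\bar u\theta^2e^{\eta\theta^2/4},\tag{10}$$

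and $E\big(g(\theta)^2\big)<\infty$.

Let $\pi$ be the prior of $\theta$. Then $M_u=n_u/d_u$, with $n_u=\epsilon^{-1}\int\theta\Lambda_u^\theta\,d\pi$ and $d_u=\int\Lambda_u^\theta\,d\pi$. Both are $Q$-martingales. By (10) and Doob's inequality, $\sup_u|n_u-X_u|$ and $\sup_u|d_u-1|$ tend to zero in $L^2(Q)$. Jensen's inequality gives $d_u\ge e^{-\epsilon^2\bar u/2}$. Therefore $\|\sup_u|M_u-X_u|\|\to0$.

Write $F_u^\epsilon=(x+M_u)^+-C(u)$ and $F_u^0=(x+X_u)^+-C(u)$, and let $g_S=E(g(\theta)\mid S)$. Given $S$, the payoff from any strategy $T$ is

$$E_Q(F_T^\epsilon)+\epsilon a\,E_Q(X_{\bar u}F_T^\epsilon)+O(\epsilon^2g_S),\tag{11}$$

uniformly over strategies and over $x$ in the support of $f$.

*Step 2: Strategies converge.* Let $T_S$ be the team's strategy. Let $T_0$ maximize $E_Q(F_T^\epsilon)$, with value $V_0(x)$. Neither $T_0$ nor $V_0$ depends on $S$. By Step 1, both $T_S$ and $T_0$ are asymptotically optimal in (4). By Lemma 2, both converge to $T^*$ in $Q$-probability for almost every $x$.

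For $x\ne0$, the event $x+X_{T^*}=0$ is null, so $L\to L^*$ in $Q$-probability as well. Dominated convergence gives the stated limits of the launch rate, the traffic cost, and $\Pi_P$. It also gives $E(xL)\to\int xpf$.

*Step 3: The first-order effect of the signal.* Applying (11) to $T_0$ and to $T_S$ gives

$$aE_Q(X_{\bar u}F^\epsilon_{T_0})-O(\epsilon g_S)\le\frac{V(x,S)-V_0(x)}{\epsilon}\le aE_Q(X_{\bar u}F^\epsilon_{T_S})+O(\epsilon g_S).$$

The middle term is thus bounded by a constant times $|a|+g_S$, and it converges to $a\tilde A(x)$, where $\tilde A(x)=E_Q(X_{\bar u}F^0_{T^*})$.

To identify $\tilde A$, consider

$$v(x,\delta)=\max_TE\big((x+B_T+\delta T)^+-C(T)\big).$$

The same two-sided bound, with $X$ in place of $M$ and a known drift $\delta$, shows that $v(x,\cdot)$ has derivative $\tilde A(x)$ at zero. Using the pair $(T^*,L^*)$ gives $v(x,\delta)\ge v(x)+\delta A(x)$ for both signs of $\delta$. Hence $\tilde A=A$.

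*Step 4: True value.* Decompose $\theta=a+(\theta-a)$. By Lemma 1, integration by parts, and $E(a)=0$,

$$\frac{E(aL)}{\epsilon}=-\int f'(x)\,E\left(a\,\frac{V(x,S)-V_0(x)}{\epsilon}\right)dx\;\longrightarrow\;-\rho^2\int Af'.$$

For the residual, (10) gives

$$\frac{E\big((\theta-a)L\mid x,S\big)}{\epsilon}=\operatorname{Var}(\theta\mid S)\,E_Q(X_{\bar u}L)+O\Big(\epsilon\,E\big(|\theta-a|\,g(\theta)\mid S\big)\Big).$$

By Step 2 and optional sampling, $E_Q(X_{\bar u}L)\to E(B_{T^*}L^*)=W-xp$. Since $E\big(\operatorname{Var}(\theta\mid S)\big)=1-\rho^2$, the residual contributes $(1-\rho^2)\int(W-xp)f$. Adding this, $-\rho^2\int Af'$, and $\int xpf$ gives (5). $\square$

**Proposition 3 (The one-third law)**

*Proof:* (a) For $x\le-b(0)$, we have $p=W=A=0$. By Lemma 3, $A$ is nondecreasing on the support of $f$, so

$$\int(xpf-Af')=\int xpf\,dx+\int f\,dA\ge\int_{-b(0)}^0(xp+A')f\ge\frac13\int Wf .$$

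Substituting into (5) proves the bound.

(b) Let $T_h$ be the exit time of $y+B$ from $(-h,h)$. For $|y|<h$, the gain from stopping at $T_h\wedge(\bar u-u)$ converges to $c(h-|y|)^2>0$ as $\bar u\to\infty$. Hence $b(u)\to h$, uniformly on bounded intervals. Starting from $y=x$, we therefore have $T^*\le T_h$ and $T^*\to T_h$ almost surely.

By dominated convergence, $p$, $W$, and $A$ approach their values under $T_h$. These are

$$p(x)=\frac{x+h}{2h},\qquad W(x)=hp(x),\qquad A(x)=\frac{(h^2-x^2)(3h+x)}{6h},$$

where $A$ is the solution of $A''/2=-p$ with $A(\pm h)=0$. Thus

$$xp+A'=\frac{h-3x}{6}=h\left(\frac23-p\right).$$

Equation (5) becomes $\Pi_E^\circ=(1-\rho^2)h\bar p+\rho^2h(\frac23-\bar p)$, which is (6). The traffic cost quoted in Section 4 is $cE(T_h)=c(h^2-x^2)$, evaluated at $x=0$.

(c) Here $A(x)=\alpha(x,T^*(x))$, where $\alpha(x,u)=u\Phi(x/\sqrt u)$. For $x<0$, the function $\alpha$ is nondecreasing in both arguments, and $T^*$ is nondecreasing by Lemma 2. Thus $A$ is nondecreasing, and almost everywhere

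$$A'(x)\ge\alpha_x(x,T^*)=\sqrt{T^*}\,\phi\big(x/\sqrt{T^*}\big)=W(x)-xp(x),$$

where the last three expressions are zero if $T^*=0$. Hence $\int(xpf-Af')\ge\int Wf$, and (5) gives the claim. $\square$

**Proposition 4 (Free data do not restore alignment)**

*Proof:* Return to the original units and shift impacts so that $c_X=0$. Let $r$ be the posterior precision and $s$ the score. Then $rs$ is a Brownian motion with drift $\Delta$ in the clock $r$.

The team never stops at a finite time with $s\le0$, since continuing has positive value. Every feature with $\Delta>0$ therefore launches.

For $\Delta=-d<0$, put $z=drs$ and $n=d^2r$. Then $z$ is a Brownian motion with drift $-1$ in the clock $n$, and the reward is $dz^+/n$. This is the stopping problem of Shepp (1969) with a strike price. We bound its launch probability without solving it.

*Step 1: Reduction.* Since $\mu\le0$, the score reaches zero before any launch. Given the data at that first visit, $\Delta\sim N(0,1/r)$, so $\Delta^+$ and $\Delta^-$ have equal conditional means. Weighted by $\Delta^-$, the variable $n=\Delta^2r$ has density $\frac12e^{-n/2}$. It therefore suffices to show that the launch probability from state $(z,n)=(0,n)$, averaged against this density, lies in $[1/e,1/2)$.

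*Step 2: Lower bound.* The process $e^{2z}$ is a martingale, and $z^+\le e^{2z-1}/2$, with equality at $z=1/2$. Because $n$ increases, stopping at $z=1/2$ is strictly better than continuing. The team therefore launches whenever the path reaches $1/2$, if it has not already done so. From zero, this event has probability $1/e$.

*Step 3: Where the team can stop.* At a state with $z>0$, the team could wait for $z/n$ to rise by $\delta$. This requires crossing a straight line, which happens with probability $\exp\big(-2\delta n(1+z/n+\delta)\big)$. The resulting payoff is

$$d\,(z/n+\delta)\exp\big(-2\delta n(1+z/n+\delta)\big).$$

Stopping can be optimal only if the derivative at $\delta=0$ is nonpositive. With Step 2, every launch state therefore satisfies

$$0<z\le\tfrac12,\qquad 2z+\frac{2z^2}{n}\ge1.\tag{12}$$

*Step 4: Upper bound.* Following the method of mixtures (Robbins and Siegmund, 1970), define

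$$\Gamma(z,n)=e^{2z-1}\left(1+\frac12\int_0^\infty e^{-\xi(n-z+1/4)-\xi^2n/2}\,d\xi\right).$$

This is a positive mixture of the martingales $e^{(2+\xi)z-(\xi+\xi^2/2)n}$. We claim that $\Gamma\ge1$ on the set (12).

Put $q=1-2z$. The case $q=0$ is immediate. For $0<q<1$, condition (12) says that $n\le(1-q)^2/(2q)$. Since $\Gamma$ decreases in $n$, we may take equality. Then

$$k=n-z+\tfrac14=\frac1{2q}-\frac54+q>0 .$$

Birnbaum's (1942) inequality states that $\Phi(-y)/\phi(y)\ge2/(y+\sqrt{y^2+4})$ for $y\ge0$. Applied at $y=k/\sqrt n$, it gives

$$\Gamma\ge e^{-q}\left(1+\frac1{k+\sqrt{k^2+4n}}\right).$$

Let $\ell=1/q-1/2$. Then $\ell-2k=2(1-q)>0$, and

$$(\ell-k)^2-k^2=\frac{(2-q)(1-q)}{q}\ge\frac{2(1-q)^2}{q}=4n .$$

Thus $k+\sqrt{k^2+4n}\le\ell$, and $\Gamma\ge e^{-q}(2+q)/(2-q)\ge1$, as claimed.

By optional stopping, the launch probability from $(0,n)$ is at most $\Gamma(0,n)$. Its average is

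$$\int_0^\infty\tfrac12e^{-n/2}\,\Gamma(0,n)\,dn=\frac1e\left(1+\frac I2\right),\qquad I=\int_0^\infty\frac{e^{-\xi/4}}{(1+\xi)^2}\,d\xi .$$

Integration by parts gives $I=1-E\big((1+4Z)^{-1}\big)$ for a standard exponential $Z$. Apply Jensen's inequality on each side of the median of $Z$, where the conditional means are $1\pm\ln2$. This yields

$$I\le1-\frac5{25-16(\ln2)^2}<0.712<e-2 .$$

The average launch probability is therefore below $1/2$. $\square$

**Proposition 5 (Delegating only the decision to give up)**

*Proof:* Fix $x$. Let $H$ be the first time the score reaches the boundary, imagining that data continue to arrive after abandonment. Given $S$, the team's belief is $N(a,1-\rho^2)$, and under that belief

$$dX=\epsilon\,\frac{a+\epsilon(1-\rho^2)X}{1+\epsilon^2(1-\rho^2)u}\,du+d\tilde B,$$

where $\tilde B$ is a Brownian motion.

Start two types $a<a'$ from a common state below the boundary, and drive them with the same $\tilde B$. The equation is linear, so $X'\ge X$, and each process generates the filtration of $\tilde B$. Type $a'$ can therefore copy the abandonment time of type $a$. It then pays weakly less for traffic and launches whenever type $a$ does. Its launch score is also weakly higher: if $H'=H$ this follows from $X'\ge X$, and if $H'<H$ then

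$$x+M'_{H'}\ge\beta(H')\ge\beta(H-)\ge x+M_H .$$

The continuation value at every state is thus nondecreasing in $a$. The team abandons when this value first equals zero. Along any fixed data path, $L$ is therefore nondecreasing in $a$.

Given $\theta$, the variable $a$ is independent of the data and stochastically increasing in $\theta$. On the event $H\le\bar u$, the function $\lambda(\theta)=\Pr(L=1\mid\theta,X_{\le H})$ is consequently nondecreasing. Since $E(\theta\mid X_{\le H})=\epsilon M_H$,

$$E\big((\theta/\epsilon-M_H)L\mid X_{\le H}\big)=\epsilon^{-1}\operatorname{Cov}\big(\theta,\lambda(\theta)\mid X_{\le H}\big)\ge0 .$$

Taking expectations gives $\Pi_E\ge\Pi_P$.

For an uninformed team, $M$ is a Brownian motion in the clock $w=u/(1+\epsilon^2u)$, and the cost remains convex in $w$. By Lemma 2, its optimal rule stops when $|x+M_u|$ reaches a launch boundary $\beta$. This rule maximizes true value net of traffic costs among all rules that use only the data. Call that maximum $V^*$.

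An informed team facing the boundary $\beta$ could ignore its signal and abandon at $-\beta$, earning $V^*$ in expectation. Its optimal strategy therefore satisfies

$$\Pi_E-E\big(C(T)\big)\ge\Pi_P-E\big(C(T)\big)\ge V^* .\qquad\square$$
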